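# Critical Edges in Secret Key Agreement with Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critical edge is a minimal set of users for which additional common randomness raises the secrecy capacity. Without helpers, all critical edges have the same size and one can be found in polynomial time. We determine how far this extends when $h$ of the users are helpers. The sizes of two critical edges differ by at most $\max\{h-2,0\}$, and the bound is attained for every $h$. Sizes and growth rates agree for every source if and only if there are two active users or at most two helpers. As $h$ grows, the growth rate of a critical edge can become exponentially small. Given an oracle for rational entropies, a minimum critical edge can be found in time $2^h$ times a polynomial. The exponent cannot be $o(h)$ under the exponential time hypothesis, and achieving additive error $\delta h$ is NP-hard for some constant $\delta>0$. All the negative results hold for pairwise independent networks.

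## I. Introduction

In the source model of Csiszár and Narayan [1], each user $i$ in a finite set $V$ observes one component $\mathsf Z_i$ of a discrete memoryless source $\mathsf Z_V$. The users talk in public. Those in a set $A$, the *active* users, must then share a key about which the discussion reveals almost nothing. The remaining $h$ users are *helpers*. They may talk, but they need not recover the key, and the key need not be hidden from them.

The largest key rate, or secrecy capacity, is the value of a linear program [1]. A *fractional partition* $\mu$ gives weights $\mu_C\ge0$ to the sets $C\subseteq V$ that meet $A$, so that the sets containing any given user have total weight $1$. It is *proper* if its total weight $|\mu|$ exceeds $1$. The capacity is

$$I_A(\mathsf Z_V)=\min_{\mu\text{ proper}}I_\mu,\qquad I_\mu:=\frac{\sum_C\mu_CH(\mathsf Z_C)-H(\mathsf Z_V)}{|\mu|-1}.\tag{1.1}$$

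Without helpers, an ordinary partition attains the minimum [2], and the capacity is the multivariate mutual information.

For that case, Chan, Al-Bashabsheh and Zhou [3] asked which users should receive extra common randomness in order to raise the capacity. They called the minimal such sets *critical edges* and proved that all of them have the same size. A minimum one can therefore be found greedily. They also asked whether all critical edges raise the capacity at the same rate. To our knowledge, the later journal version [4] also assumes that there are no helpers.

The closest work with helpers concerns the value of (1.1). Chan [2] gave a source with three active users and three helpers for which no ordinary partition attains the minimum. Pathegama and Bhattacharya [5] recently proved that an ordinary partition attains it for every source exactly when $|A|=2$ or $h\le2$. We borrow two tools from [2] and [5]: uncrossing an optimal solution, and grouping the users it does not separate.

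In this work, we find the limits of the equal-size theorem in the model with helpers. It holds unchanged on the same range as the result of [5]. Beyond two helpers, the worst-case spread of sizes grows by exactly one for each further helper. The cost of finding a minimum critical edge is exponential in $h$, and unavoidably so under the exponential time hypothesis. These failures are not caused by a gap in the partition bound, since an ordinary partition attains (1.1) in every network we construct.

## II. Motivation

Take active users $1,2,3$ and helpers $u_1,u_2,u_3$. Each pair of active users shares a uniformly random bit. The helper $u_i$ shares one bit with each active user other than $i$. The nine bits are independent.

The nine edges split into three paths, each visiting all the active users: $(1,2,u_1,3)$, $(2,3,u_2,1)$ and $(3,1,u_3,2)$. Each path delivers one secret bit by public XORs. Conversely, form a partition into three parts by placing each helper with one of its neighbours. It cuts six edges, so (1.1) is at most $6/2$. The capacity is therefore $3$ bits.

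Extra randomness shared by users $1$ and $2$ raises the capacity. Extra randomness shared by two helpers does not, because both can be placed with their common neighbour. No such placement keeps all three helpers together, and randomness shared by all three does raise the capacity. Thus $\{1,2\}$ and $\{u_1,u_2,u_3\}$ are critical edges of different sizes. Appendix C shows that their growth rates are $1/2$ and $1/4$.

## III. Problem formulation

Throughout, $n=|V|$, $|A|\ge2$ and $h=|V\setminus A|$. The wiretapper has no side information. The next two definitions are those of [3], applied to the capacity (1.1).

**Definition 3.1.** Let $\mathsf Z_V^{S,\epsilon}$ be obtained by giving all users in $S\subseteq V$ one additional random variable of entropy $\epsilon$, independent of $\mathsf Z_V$. The *growth rate* of $S$ is
$$\rho_S^+:=\lim_{\epsilon\downarrow0}\frac{I_A(\mathsf Z_V^{S,\epsilon})-I_A(\mathsf Z_V)}{\epsilon}.$$

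**Definition 3.2.** The set $S$ is *effective* if $\rho_S^+>0$, and *idle* otherwise. A *critical edge* is an inclusion-wise minimal effective set. We write $s$ for the minimum size of a critical edge.

Our examples are *pairwise independent networks* (PINs) [6]. A PIN is given by a multigraph on $V$ with positive integer weights. An edge of weight $w$ stands for $w$ uniformly random bits, seen by its two ends and independent of all other edges.

## IV. Main results

Call a fractional partition *optimal* if it is proper and attains (1.1), or if it is the trivial one with $\mu_V=1$. Put $\mu[S]:=\sum_{C:\,C\cap S\ne\emptyset}\mu_C$. A set $C$ *splits* $S$ if it meets $S$ without containing it. We say that $\mu$ splits $S$ if some set in its support does. The growth-rate formula of [3] extends as follows.

**Proposition 4.1.** For non-empty $S$,
$$\rho_S^+=\min_{\mu\text{ proper, optimal}}\frac{\mu[S]-1}{|\mu|-1}.\tag{4.1}$$
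Hence $S$ is idle iff some proper optimal $\mu$ does not split it. In particular, subsets of idle sets are idle, and $s\ge2$.

*Proof.* See Appendix A.

The main result measures the effect of helpers on the equal-size theorem.

**Theorem 4.1.** For every source with $h$ helpers, the sizes of any two critical edges differ by at most $\max\{h-2,0\}$. For every $h\ge3$, some PIN with $h$ helpers has critical edges of sizes $2$ and $h$, both consisting of active users.

*Proof.* See Appendix B for the bound and Example 4.1 for the network.

**Theorem 4.2.** If $|A|=2$ or $h\le2$, then all critical edges of any given source have the same size and the same growth rate. For all other values of $|A|$ and $h$, some PIN has critical edges of sizes $2$ and $3$, with growth rates $1/2$ and $1/4$.

*Proof.* See Appendices B and C.

With $h=0$, this answers the question in [3] on equal growth rates. The value conjectured there is $(|S|-1)/(|\mathcal P^*|-1)$, where $\mathcal P^*$ is the finest optimal partition, and this value is not correct in general. Consider the tree with unit edges $13,23,34,45,56$. By [3, Example 4.2], its critical edge is $\{1,2,6\}$ and every partition into two or more subtrees is optimal. The partition $\{\{1,2,3\},\{4\},\{5\},\{6\}\}$ bounds the rate by $1/3$, whereas the conjectured value is $2/5$. We claim no priority for these statements about $h=0$.

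When the number of helpers is unrestricted, the critical edges within a set of active users satisfy no condition beyond the obvious ones.

**Theorem 4.3.** Let $\mathcal S$ be a non-empty family of subsets of a finite set $U$, each of size at least $2$ and none containing another. There is a PIN with $U\subseteq A$ whose critical edges contained in $U$ are exactly the members of $\mathcal S$. (Its size may be exponential in $|U|$.)

Without helpers, a positive growth rate is at least $1/(n-1)$ by [3, Theorem 4.1]. With helpers it can be exponentially smaller, even when another pair of users does well.

**Theorem 4.4.** For every $k\ge1$, some PIN with $5k+2$ users, of which $3k$ are helpers, has two critical pairs of active users. One has growth rate $1/(2^{k+2}-3)$, and the other has growth rate at least $1/(4k-1)$.

*Proofs.* See Appendix C.

Both theorems, and the lower bounds of Section V, come from one construction. A *rule system* is a non-empty finite set $G$ of *gates*, in which each gate $g$ has a list of $d_g\ge1$ *options* $R_{g,1},\dots,R_{g,d_g}\subseteq G\setminus\{g\}$. Options may repeat. A non-empty set $L\subseteq G$ is *closed* if every $g\in L$ has an option contained in $L$. A *transversal* is a set of gates that meets every closed set.

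**Lemma 4.1.** From a rule system one can construct, in polynomial time, a PIN with weights polynomial in $n$ and with the following users. There is an active user $c$. Each gate $g$ has $d_g$ active users, one of which is named $a_g$. It also has $d_g+1$ helpers if $d_g\ge2$, and none if $d_g=1$. Moreover:

(a) If $S$ is effective, the gates having a user in $S$ form a transversal.

(b) If $T$ is a transversal and $|T|\ge2$, then $\{a_g:g\in T\}$ is effective.

(c) The rate $\rho^+_{\{c,a_g\}}$ is the minimum of $t_g/\sum_{g'}d_{g'}t_{g'}$ over the non-zero solutions of
$$t_g=\sum_{j=1}^{d_g}x_{g,j},\qquad x_{g,j}\ge0,\qquad x_{g,j}\le t_{g'}\ \text{ for }g'\in R_{g,j}\qquad(g\in G).\tag{4.2}$$

*Proof.* See Appendix C.

**Example 4.1.** Let $h\ge3$ and take gates $e,g,b_1,\dots,b_{h-1}$. The only option of $e$ is $\emptyset$, and the only option of $b_j$ is $\{g\}$. The options of $g$ are $\{b_1\},\dots,\{b_{h-1}\}$. The network then has exactly $h$ helpers.

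The minimal closed sets are $\{e\}$ and the pairs $\{g,b_j\}$. So the minimal transversals are $\{e,g\}$ and $\{e,b_1,\dots,b_{h-1}\}$. By (a) and (b), they give critical edges of sizes $2$ and $h$.

## V. Computing a minimum critical edge

Assume that the entropies $H(\mathsf Z_C)$ are rational, have at most $\beta$ bits, and are given by an oracle. The capacity can then be computed in polynomial time by the ellipsoid method, with submodular function minimization for separation [7]. The capacity of $\mathsf Z_V^{S,\epsilon}$ is concave and non-decreasing in $\epsilon$. So $S$ is effective iff $I_A(\mathsf Z_V^{S,1})>I_A(\mathsf Z_V)$, which can be tested in polynomial time.

The greedy procedure of [3] starts from $V$ and deletes users while the set stays effective. By Theorem 4.1, it returns a critical edge with at most $s+\max\{h-2,0\}$ users. The exact problem is polynomial for $h=O(\log n)$:

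**Theorem 5.1.** In this model, a minimum critical edge can be found in time $2^h\,\mathrm{poly}(n,\beta)$.

*Proof.* See Appendix B.

Both the exponent and the greedy error have the best possible order in $h$.

**Theorem 5.2.** The following hold even for PINs with weights polynomial in $n$.

(a) Under the exponential time hypothesis, no algorithm finds a minimum critical edge in time $2^{o(h)}\mathrm{poly}(n)$.

(b) For some constant $\delta>0$, it is NP-hard to find a critical edge of size at most $s+\delta h$.

(c) For every $\epsilon\in(0,1)$, it is NP-hard to find a critical edge of size at most $2^{(\log n)^{1-\epsilon}}s$.

*Proof.* See Appendix C.

## VI. Conclusion

The equal-size theorem of [3] is the case $h=0$ of a tight bound in the number of helpers. Two helpers change nothing, and each further helper allows one more unit of spread. Under the stated complexity assumptions, the number of helpers also sets the order of both the exponent of an exact algorithm and the additive error of an efficient one. We have not determined the best constant in Theorem 5.2(b), or whether the algorithm of Theorem 5.1 can be made strongly polynomial for fixed $h$.

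## Appendix A. Proofs of basic properties

*Proof of (1.1) and Proposition 4.1.* By [1], the capacity is
$$H(\mathsf Z_V)-\max_\lambda\sum_B\lambda_BH(\mathsf Z_B\mid\mathsf Z_{V\setminus B}),$$
where $\lambda\ge0$ weights the non-empty sets $B\not\supseteq A$ and covers each user with weight $1$. The substitution $\lambda_{V\setminus C}=\mu_C/(|\mu|-1)$, for $C\ne V$, maps the proper fractional partitions onto these $\lambda$ and gives (1.1).

The increment adds $\epsilon(\mu[S]-1)/(|\mu|-1)$ to $I_\mu$. The right derivative of the value of a linear program with respect to such a change of objective is the least slope over its optimal solutions. This gives (4.1). Finally, $\mu[S]=1$ iff $\mu$ does not split $S$. ∎

Call $C$ a *block* if $\mu_C>0$ for some optimal $\mu$. In particular, $V$ is a block. Call two sets *linked* if they share an active user. We use five properties.

**(P1)** *A fractional partition is optimal iff it is supported on blocks, and some optimal $\mu^\circ$ is positive on every block.*

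Put $\gamma=I_A(\mathsf Z_V)$. The optimal $\mu$ are the minimizers of $\sum_C\mu_C(H(\mathsf Z_C)-\gamma)$ over the polytope of fractional partitions. They form a face, and every face is obtained by setting some coordinates to zero.

**(P2)** *The union and intersection of two linked blocks are blocks.*

In $\mu^\circ$, move a small weight from each of the two blocks to their union and their intersection. This *uncrossing* preserves coverage and $|\mu|$. By submodularity of entropy, it does not increase the objective.

**(P3)** *In (4.1), one may restrict to nested $\mu$, meaning that any two linked support sets are comparable.*

Uncrossing increases no $\mu[S]$. Given an optimal $\mu$, maximize $\sum_C\mu'_C|C|^2$ over the optimal $\mu'$ with $|\mu'|=|\mu|$ and $\mu'[S]\le\mu[S]$ for all $S$. A maximizer is nested, since uncrossing incomparable sets strictly increases this sum.

**(P4)** *Let $\mu$ be optimal and $b\in A$. The intersection $M_\mu(b)$ of the support sets containing $b$ is a block. Its complement is the union of the support sets avoiding $b$, so $\mu$ does not split it.*

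The first claim follows from (P2). For the second, any user $i$ is covered with the same weight as $b$. So every support set containing $b$ contains $i$ iff every support set containing $i$ contains $b$.

**(P5)** *We may assume that for any users $i\ne j$, some block contains $i$ but not $j$. Then $\{a\}$ is a block for every $a\in A$.*

Merge users that lie in the same blocks, and call a merged user active if it includes an active user. This does not increase $h$. At least two active users remain, since a proper optimal $\mu$ exists. By (4.1), $\rho_S^+$ depends only on which merged users $S$ meets. So the sizes and rates of critical edges are unchanged.

After merging, some block contains exactly one of $i,j$. Both are covered equally by $\mu^\circ$, so there is such a block in each direction. By (P2), the intersection of all blocks containing $a$, which is $\{a\}$, is a block.

We assume (P5) in the rest of Appendices A and B.

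Let $\mathcal W$ be the family of maximal sets among the blocks that do not contain $A$. It covers $A$ and has at least two members. For $W\in\mathcal W$, call $V\setminus W$ a *leaf*. Every leaf contains an active user. Part (d) below extends [3, Lemma 4.1].

**Lemma A.1.** Let $W\in\mathcal W$.

(a) Every idle set is contained in a member of $\mathcal W$.

(b) A block linked with $W$ is contained in $W$ or contains $A\setminus W$.

(c) Every $v\notin W$ lies in a block that is not linked with $W$.

(d) One of the following holds. *Case I:* no two members of $\mathcal W$ are linked. *Case II:* every two members are linked, and the leaves are pairwise disjoint.

*Proof.* (a) Suppose a proper optimal $\mu$ does not split $S\neq\emptyset$. The support sets containing $S$ have total weight $1$. If all of them contained $A$, there could be no other support set, and $|\mu|$ would be $1$. So one of them does not contain $A$.

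(b) The union of the block with $W$ is a block, and $W$ is maximal.

(c) Take $b\in A\setminus W$. By (b), the blocks that contain $v$ and are linked with $W$ all contain $b$. Their weight under $\mu^\circ$ is thus at most $1-\mu^\circ_{\{b\}}<1$.

(d) Suppose distinct $W_1,W_2\in\mathcal W$ are linked. By (b), they cover $A$. Any third member is linked with one of them, say $W_1$. It then contains the non-empty set $A\setminus W_1\subseteq W_2$, so it is linked with both. Hence, if one pair is linked, all pairs are.

In that case let $v\notin W_1$. By (c), $v$ lies in a block $C$ with $C\cap A\subseteq A\setminus W_1\subseteq W_2$. By (b), $C\subseteq W_2$, so $v\in W_2$. ∎

Part (a) has a consequence that we use twice.

> (∗) In Case I, if $a\in A$ lies in an idle member $W$ of $\mathcal W$, then every critical edge containing $a$ is a pair.

Indeed, the edge contains some $z\notin W$, and $\{a,z\}$ lies in no member of $\mathcal W$.

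**Lemma A.2.** Let $\mu$ be optimal and nested, and let $C$ be in its support.

(a) If $C\supseteq A$, then $C=V$.

(b) If $C$ is linked with $W\in\mathcal W$, then $C$ does not split $V\setminus W$.

*Proof.* (a) If $v\notin C$, then every support set containing $v$ is linked with $C$ and so contains $C$. Together with $C$, these sets cover an active user with weight greater than $1$.

(b) Suppose $C$ meets $V\setminus W$ but misses some $v\notin W$. By Lemma A.1(b), $C\supseteq A\setminus W$.

Let $C'$ be a support set containing $v$. If $C'$ were not linked with $W$, it would be linked with $C$ and thus comparable with it. This is impossible, since $v\in C'\setminus C$ and $C\setminus C'$ contains an active user of $W$. So $C'$ is linked with $W$, and contains $A\setminus W$.

These sets $C'$ have total weight $1$. Together with $C$, they cover $A\setminus W$ with weight greater than $1$, a contradiction. ∎

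**Lemma A.3.** Let $K$ be a block. Let $\nu$ be a non-negative weighting of blocks that covers each user outside $K$ with weight exactly $1$. Suppose every support set contains $K$ or is disjoint from it, and at least one is disjoint from it. Then $K$ is idle.

*Proof.* As in (P3), uncross the sets containing $K$ until they form a chain. Those strictly containing $K$ then share a user outside $K$, so their total weight is at most $1$. Reset the weight of $K$ so that the chain has total weight $1$. The result is a proper fractional partition, supported on blocks, that does not split $K$. ∎

## Appendix B. Proofs of the upper bounds

Call the source *separable* if every helper lies in a block containing no other helper. By (P5), this holds whenever $h\le2$.

**Lemma B.1.** If the source is separable, every $W\in\mathcal W$ is idle. The critical edges are then as follows. In Case I, those that meet $A$ are pairs. In Case II, they are exactly the sets formed by one user from each leaf.

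*Proof.* Let $v\notin W$ be a helper. Take a block $E$ whose only helper is $v$, and a block $C\ni v$ not linked with $W$. If $E$ is not linked with $W$, put $E_v=E$. Otherwise $E\supseteq A\setminus W\supseteq C\cap A$, and we put $E_v=E\cap C$. In both cases $E_v$ is a block, it is disjoint from $W$, and its only helper is $v$.

Different sets $E_v$ can overlap only in active users. Repeatedly replacing two overlapping sets by their union therefore gives disjoint blocks. Add $W$ and the singletons of the active users still uncovered. This gives an optimal partition with $W$ as a part, so $W$ is idle.

The description of critical edges follows from (∗) and Lemma A.1(a). ∎

*Proof of the first part of Theorem 4.2.* Suppose $A=\{a,b\}$. By (P5), every user other than $b$ lies in a block avoiding $b$, and such a block contains $a$. By (P2), $V\setminus\{b\}$ is a block. It forms an optimal partition with $\{b\}$, so it is idle. Likewise $V\setminus\{a\}$ is idle. Since $A$ is effective by Lemma A.1(a), it is the only critical edge after merging.

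Now suppose $h\le2$. By Lemma B.1, all critical edges have size $2$ in Case I, where those avoiding $A$ have size at most $h$. They all have size $|\mathcal W|$ in Case II. For the rates, by (P3) it suffices to show that each nested optimal $\mu$ gives the same value $\mu[S]$ to all critical edges $S$.

In Case I, the pair $S$ lies in no member of $\mathcal W$. By Lemma A.2(a), the only support set that can contain $S$ is $V$. So $\mu[S]=2-\mu_V$.

In Case II, replace the user $i$ of $S$ in the leaf $V\setminus W$ by another user $i'$ of that leaf. By Lemma A.2(b), a support set linked with $W$ contains both of $i,i'$ or neither. Hence the remaining support sets cover $i$ and $i'$ with equal weight. Those sets have all their active users in $V\setminus W$, so by Lemma A.1(b) they miss every other leaf. The replacement therefore leaves $\mu[S]$ unchanged. ∎

For general $h$, fix an active user $a$. Call a block *saturated* if it contains $a$ and splits no leaf that avoids $a$. Saturated blocks are closed under union and intersection, and $V$ is one of them.

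**Lemma B.2.** Let $K$ be a maximal idle set containing $a$.

(a) $K$ is a saturated block.

(b) Every block $K'$ with $K\subsetneq K'\subseteq K\cup A$ contains $A$.

*Proof.* Take a nested proper optimal $\mu$ that does not split $K$. By (P4) and maximality, $K=M_\mu(a)$. Each support set containing $a$ is saturated by Lemma A.2(b). This proves (a).

For (b), suppose some $b\in A$ is not in $K'$. We find an idle set containing $K'$, which contradicts the maximality of $K$.

Suppose first that some support set is not linked with $K'$. Every such set avoids $a$, so it is disjoint from $K$. It is then disjoint from $K'$, because $K'\setminus K\subseteq A$. Move the weight of every other support set $C$ to the block $C\cup K'$. By Lemma A.3, $K'$ is idle.

Suppose instead that every support set is linked with $K'$. Put
$$M=M_\mu(b),\qquad K''=K'\cup(V\setminus M).$$
By (P4) and (P2), $K''$ is a block, and $b\notin K''$. If $M$ met $K$, then $\mu$ would not split $M\cup K$, contrary to maximality. So $M\cap K=\emptyset$, and
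$$V\setminus K''\subseteq M,\qquad M\cap K''=M\cap K'\subseteq A.\tag{B.1}$$

Now start from $\mu^\circ$. If a block $C$ is linked with $K''$, move its weight to $C\cup K''$. Otherwise, (B.1) shows that $C$ is linked with $M$ and that $C\cap M=C\setminus K''$. In that case move its weight to the block $C\cap M$. Coverage outside $K''$ is unchanged, and $\{b\}$ keeps positive weight. By Lemma A.3, $K''$ is idle. ∎

Let $F(z)$ be the smallest saturated block containing the user $z$, and put
$$Y(S):=\bigcup_{z\in S}F(z)\setminus A.$$
Call a leaf *plain* if it contains no helper. If $V\setminus W$ is plain, then $W$ and the singletons outside it form an optimal partition. So $W$ is idle, and every effective set meets every plain leaf.

Let $\mathcal Q$ be the family of plain leaves avoiding $a$, and let $Q$ be their union. These leaves are disjoint in Case II, and there is at most one in Case I.

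**Lemma B.3.** A set $S\ni a$ is effective iff it meets every leaf in $\mathcal Q$ and the set $\{a\}\cup Q\cup Y(S)$ is effective.

*Proof.* Suppose $S$ is idle and meets every leaf in $\mathcal Q$. A maximal idle set containing $S$ is saturated. It therefore contains $Q$ and every $F(z)$ with $z\in S$. So $\{a\}\cup Q\cup Y(S)$ is idle.

Conversely, let $S$ be effective, so that it meets every plain leaf. Suppose $\{a\}\cup Q\cup Y(S)$ lies in a maximal idle set $K$. The set $K'=K\cup\bigcup_{z\in S}F(z)$ is a saturated block inside $K\cup A$. It contains $S$, so it differs from $K$. By Lemma B.2(b), $K'\supseteq A$.

Take $W\in\mathcal W$ containing $K$. The leaf $V\setminus W$ avoids $a$ and meets $K'$. By saturation,
$$V\setminus W\subseteq K'\setminus K\subseteq A.$$
This leaf is thus in $\mathcal Q$, so it is contained in $K\subseteq W$, a contradiction. ∎

*Proof of the bound in Theorem 4.1.* Let $S$ be a critical edge. If $S\cap A=\emptyset$, then $|S|\le h\le s+h-2$. If $S$ meets $A$ and the source is separable, then $|S|=s$ by Lemma B.1. So assume that $S$ meets $A$ and the source is not separable. Then $h\ge3$.

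Take $a\in S\cap A$. We claim that
$$|S|\le|\mathcal Q|+h.\tag{B.2}$$
Mark $a$, and mark one user of $S$ in each leaf of $\mathcal Q$. For an unmarked $z\in S$, the set $S\setminus\{z\}$ is idle, so Lemma B.3 gives $Y(S\setminus\{z\})\ne Y(S)$. Hence $F(z)$ contains a helper $v_z$ that lies in no $F(y)$ with $y\in S\setminus\{z\}$.

The helpers $v_z$ are distinct. If there were $h$ of them, they would be all the helpers, and $v_z$ would be the only helper in $F(z)$. The source would then be separable. So at most $h-1$ users are unmarked, which proves (B.2).

It remains to compare $|\mathcal Q|$ with $s$. If $|\mathcal Q|\le s-2$, we are done by (B.2). In Case I, either $\mathcal Q$ is empty, or (∗) gives $|S|=2$.

In Case II, let $m$ be the number of plain leaves, so that $s\ge\max\{m,2\}$. If $m\ge1$, choose $a$ in a plain leaf. Then $|\mathcal Q|=\max\{m-1,0\}$, which is at most $s-2$ unless $s=m\ge2$.

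Suppose finally that $s=m\ge2$. A minimum critical edge $S_0$ consists of one user from each plain leaf. Let $S_1\subseteq S$ also consist of one user from each plain leaf. If $S_1$ were idle, Lemma B.2(a) would place it in an idle block $K$. This block meets each plain leaf $V\setminus W$, and it is linked with $W$ through another plain leaf. By Lemma A.1(b), it contains all the plain leaves. It then contains $S_0$, a contradiction. So $S_1$ is effective, and $|S|=|S_1|=s$. ∎

*Proof of Theorem 5.1.* We first obtain access to the blocks. The program over $\lambda$ in Appendix A is dual to the omniscience program of [1]:
$$\text{minimize }r(V)\quad\text{subject to }r(B)\ge H(\mathsf Z_B\mid\mathsf Z_{V\setminus B})\ \text{ for }\emptyset\ne B\not\supseteq A,$$
where $r(B)=\sum_{i\in B}r_i$. A point $r$ in the relative interior of its optimal face can be found in polynomial time [7, Chapter 6]. By strict complementary slackness, a constraint is tight at this $r$ iff some optimal $\lambda$ is positive on it. So the blocks are exactly the minimizers of the submodular function $H(\mathsf Z_C)-r(C)$ over the sets meeting $A$.

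Submodular function minimization now gives the smallest block containing any given set that meets $A$. It also gives the largest block, if any, that contains one given active user and avoids another. The former determines the merging in (P5), and the latter determines $\mathcal W$.

To compute $F(z)$, start from $\{a,z\}$ and repeat two steps until nothing changes. First pass to the smallest block containing the current set. Then add every leaf that meets it and avoids $a$.

Test all $2^h$ sets of helpers directly. Then do the following for each $a\in A$. Let $S_a$ consist of $a$ and one user from each leaf in $\mathcal Q$. All users of such a leaf have the same $F(z)$. By Lemma B.3, some smallest effective set containing $a$ contains $S_a$, and whether a set $S\supseteq S_a$ is effective depends only on $Y(S)$.

Run a breadth-first search over sets of helpers, starting at $Y(S_a)$, with moves $Y\mapsto Y\cup Y(\{z\})$ for $z\in V$. For each reachable $Y$, this finds a smallest $S\supseteq S_a$ with $Y(S)=Y$. Test these at most $2^h$ sets. The smallest effective set found overall is a minimum critical edge. ∎

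## Appendix C. Proofs of the lower bounds

For a PIN, let $w(C)$ be the total weight of the edges inside $C$.

**Lemma C.1.** Let $p\in\mathbb R^V$ and $\gamma\in\mathbb R$, and put $f(C)=p(C)-w(C)-\gamma$. Suppose $f\ge0$ on the sets meeting $A$, and $f(V)=0$. Suppose also that some proper fractional partition is supported on zeros of $f$. Then the capacity is $\gamma$, and $\mu$ is optimal iff it is supported on zeros of $f$.

*Proof.* The entropy $H(\mathsf Z_C)$ is the sum of the weighted degrees in $C$ minus $w(C)$. So $H(\mathsf Z_C)-\gamma-f(C)$ is additive in $C$. It follows that $I_\mu=\gamma+\sum_C\mu_Cf(C)/(|\mu|-1)$. ∎

*Proof of the second part of Theorem 4.2.* Take the network of Section II, with $\gamma=3$, $p(i)=3$ and $p(u_i)=1$.

- If $i$ is the only active user in $C$, then $f(C)$ is $1$ when $u_i\in C$ and $0$ otherwise.
- If $C$ has two active users, then $f(C)\ge1$.
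- If $C$ has three, then $f(C)=3-|C\setminus A|$.

So the zeros meeting $A$ are $V$ and the sets consisting of an active user and some of its neighbouring helpers. The partitions of Section II are supported on them, and Lemma C.1 applies.

Removing the weight on $V$ and rescaling does not change the ratio in (4.1). So assume $\mu_V=0$, which gives $|\mu|=3$. Then $\mu[\{1,2\}]=2$, and the pair has rate $1/2$.

Each support set contains at most two helpers, so $\mu[\{u_1,u_2,u_3\}]\ge3/2$. Equality holds when, for each $i$, the sets $\{i\}$ and $\{i\}\cup\{u_j:j\ne i\}$ have weight $1/2$. So the triple has rate $1/4$. Its pairs are idle, as seen in Section II.

For larger $|A|$ or $h$, join each new user $x$ to user $1$ by an edge of weight $8$. Set $p(x)=4$ and raise $p(1)$ by $4$. This adds $4$ to $f(C)$ when $C$ splits $\{1,x\}$, and nothing otherwise. The old $f$ is at least $-3$ on all sets. So the new zeros meeting $A$ are the old ones with the new users accompanying user $1$. The two critical edges and their rates are unchanged. ∎

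*Proof of Lemma 4.1.* We specify the PIN by a directed network whose directions are then forgotten. Such orientations are familiar from the link between key agreement and undirected network coding [8].

The active users of gate $g$ are $a_{g,1},\dots,a_{g,d_g}$, and $a_g=a_{g,1}$. If $d_g=1$, add an arc $a_g\to a_{g'}$ of weight $1$ for each $g'\in R_{g,1}$. If $d_g=d\ge2$, add helpers $v_g,u_{g,1},\dots,u_{g,d}$, and add the following arcs for each $j$.

| Arc | Weight |
|---|---|
| $c\to u_{g,j}$ | $3$ |
| $u_{g,j}\to a_{g,j}$ | $2$ |
| $u_{g,j}\to v_g$ | $2$ |
| $a_{g,j}\to v_g$ | $1$ |
| $v_g\to a_{g,j}$ | $3d-2$ |
| $u_{g,j}\to a_{g'}$, for each $g'\in R_{g,j}$ | $1$ |

Let $\gamma$ be one more than the total weight of the arcs so far. Finally, add an arc from $c$ to every other active user, bringing its entering weight up to $\gamma$. Let $p(i)$ be the weight entering $i$, except that $p(c)=\gamma$. Thus $p(u_{g,j})=3$ and $p(v_g)=3d_g$.

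*The zeros of $f$.* Let $C$ meet $A$. If $c\in C$, then $f(C)$ is the weight of the arcs entering $C$. So $f(C)\ge0$, with equality iff no arc enters $C$. Call these zeros *root sets*. The set $V$ is one of them.

If $c\notin C$, then $w(C)<\gamma$. So $f(C)>0$ whenever $C$ has two or more active users.

Suppose $C$ has exactly one active user $a\ne c$. Then $f(C)$ is a sum of contributions from the helpers of the separate gates. Let $C$ contain $q$ of the helpers $u_{g,1},\dots,u_{g,d}$ of gate $g$.

- Suppose $a$ does not belong to $g$. The contribution is at least $2q$ if $v_g\notin C$. It is at least $3d+3q-2q-q=3d$ if $v_g\in C$.
- Suppose $a=a_{g,j}$. Let $e=1$ if $u_{g,j}\in C$, and $e=0$ otherwise. The contribution is $3q-2e$ if $v_g\notin C$. If $v_g\in C$, it is
$$3d+3q-2q-2e-(3d-1)=1+q-2e.$$

Since $e\le\min\{q,1\}$, all contributions are non-negative. The zeros avoiding $c$, which we call *small sets*, are the active singletons other than $\{c\}$ and the triples $\{a_{g,j},u_{g,j},v_g\}$.

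*Fractional partitions on the zeros.* Let $\mu$ be supported on zeros, and let $t_i$ be the weight of the small sets containing $i$. The root sets have total weight $1$, and those containing $i$ have weight $1-t_i$. No arc enters a root set, so $t_i\le t_{i'}$ for every arc $i\to i'$.

In particular, $t$ takes a common value $t_g$ on the active users of $g$ and on $v_g$. If $d_g\ge2$, let $x_{g,j}$ be the weight of the triple containing $u_{g,j}$. If $d_g=1$, put $x_{g,1}=t_g$. Then (4.2) holds. Each small set contains exactly one active user, so
$$|\mu|-1=\sum_gd_gt_g,\qquad\mu[\{c,a_g\}]-1=t_g.\tag{C.1}$$

Conversely, take a solution of (4.2), scaled so that every $t_g\le1$. Assign the value $0$ to $c$, the value $x_{g,j}$ to $u_{g,j}$, and the value $t_g$ to the other users of $g$. These values $t_i$ do not decrease along arcs.

Give each triple the weight $x_{g,j}$, and use singletons to bring the weight on each active user of $g$ up to $t_g$. Distribute weight $1$ over the root sets $\{i:t_i<\theta\}$, with $\theta$ uniform on $(0,1]$. The result is a fractional partition on zeros that realizes the given solution.

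*Conclusion.* A closed set $L$ gives a $0/1$ solution of (4.2), by selecting for each $g\in L$ one option contained in $L$. The resulting $\mu$ is an ordinary partition with at least two parts. Its root set contains $c$ and all users of the gates outside $L$. Since $G$ itself is closed, Lemma C.1 applies.

A set $S$ containing no user of a gate in $L$ lies in this root set and is idle. This proves (a). Part (c) follows from (4.1) and (C.1).

For (b), suppose a proper optimal $\mu$ does not split $\{a_g:g\in T\}$, where $|T|\ge2$. No small set contains two active users, so $t_g=0$ for all $g\in T$. By (4.2) and (C.1), $\{g:t_g>0\}$ is a non-empty closed set. It avoids $T$, so $T$ is not a transversal. ∎

*Proof of Theorem 4.3.* Let $\mathcal L$ be the family of subsets of $U$ that meet every member of $\mathcal S$. Take $G=U$, and give $g$ the option $L\setminus\{g\}$ for each $L\in\mathcal L$ containing $g$. Every gate has an option, since $U\in\mathcal L$.

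The family $\mathcal L$ is closed under taking supersets, so the closed sets are exactly its members. Hence $T$ is a transversal iff $U\setminus T\notin\mathcal L$, which holds iff $T$ contains a member of $\mathcal S$. Identify $g$ with $a_g$ and apply Lemma 4.1(a) and (b). ∎

*Proof of Theorem 4.4.* Take gates $0,1,\dots,k$. Gate $0$ has the single option $\{k\}$. Each gate $i\ge1$ has two copies of the option $\{i-1,k\}\setminus\{i\}$. The network has $5k+2$ users, of which $3k$ are helpers.

Every solution of (4.2) satisfies $t_i\le2t_{i-1}$ for $i\ge1$. It also satisfies $t_0\le t_k$, and $t_i\le2t_k$ for $1\le i<k$. Hence
$$\sum_gd_gt_g=t_0+2\sum_{i=1}^kt_i\le\min\{(2^{k+2}-3)\,t_0,\ (4k-1)\,t_k\}.$$
The first bound is attained by $t_i=2^i$, with $x_{i,j}=2^{i-1}$ for $i\ge1$. By Lemma 4.1(c), the pairs $\{c,a_0\}$ and $\{c,a_k\}$ have the stated rates. Effective pairs are critical. ∎

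*Proof of Theorem 5.2.* Let $\tau$ be the minimum size of a transversal of a rule system with at least two gates. By Lemma 4.1, $s=\max\{\tau,2\}$, and any critical edge yields a transversal that is no larger.

(a), (b) Take a graph with vertex set $G$, edge set $E$ and no isolated vertices. Give each vertex $g$ the option $\{g'\}$ for each neighbour $g'$. The minimal closed sets are the edges, so the transversals are the vertex covers. Also $h\le|G|+2|E|$.

Under the exponential time hypothesis, vertex cover cannot be solved in time $2^{o(|G|+|E|)}$ [9]. This proves (a).

For cubic graphs, $h=4|G|\le8\tau$. For some $\eta>0$, it is NP-hard to approximate vertex cover in cubic graphs within $1+\eta$ [10]. This proves (b) with $\delta=\eta/8$.

(c) Given a formula $\Phi$ of size $\sigma$ built from AND and OR, consider the least number of true variables in a satisfying assignment. Dinur and Safra [11] showed that this is NP-hard to approximate within $2^{(\log\sigma)^{1-\epsilon'}}$, for every $\epsilon'>0$.

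Let $\Phi$ have $N$ variables, and assume its output is not a variable. As gates, take the variables together with $N+1$ copies of the rest of the formula, all sharing these variables. Assign options as follows.

- An OR node has one option, the set of its inputs.
- An AND node has the option $\{y\}$ for each input $y$.
- A variable has the option $\{o\}$ for each copy $o$ of the output.

Suppose that setting exactly the variables in $T$ to true satisfies $\Phi$, and that a closed set $L$ avoids $T$. By induction from the inputs, every node in $L$ is false. Following options downwards shows that $L$ contains a variable. It therefore contains a copy of the output, which is true. This contradiction shows that $T$ is a transversal.

Conversely, a transversal $T$ with $|T|\le N$ avoids some copy of the formula. Set exactly the variables in $T$ to true. If $\Phi$ were false, the false variables and the false nodes of that copy would form a closed set avoiding $T$. So this assignment satisfies $\Phi$. A larger transversal can be replaced by the set of all variables.

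Hence $\tau$ is the optimum for $\Phi$, and any critical edge yields a satisfying assignment that is no larger. Since $n$ is polynomial in $\sigma$ and $s\le2\tau$, taking $\epsilon'=\epsilon/2$ proves (c). ∎
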